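\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\allowdisplaybreaks

\begin{document}

\title{Age of Information in G/G/1/1 Systems:\\ A Convolution Proof of the Age Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the expression of Soysal and Ulukus for the average age of information in a G/G/1/1 system with blocking. Interarrival and service times form independent i.i.d. sequences with finite means, and the mean interarrival time is positive. No densities or higher moments are assumed. The expression has three terms. One chain of equalities shows that the long-run density of the age is a convolution of three distributions, whose means are these terms. The proof needs no second moment of a random sum, no transform and no renewal equation. The same chain gives the average age under preemption in service, provided that a service is completed with positive probability. Finally, for blocking with positive mean service time, we prove the decoupled upper bound of Soysal and Ulukus without their log-concavity assumption.
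\end{abstract}

\section{Introduction}

A monitor that is fed by a remote source always acts on the past. The age of information (AoI) measures how far in the past: it is the time since the generation of the newest update that the monitor has received. For a single server without a buffer, the average age is known for general interarrival and service time distributions, and it is a sum of three terms. In this paper, we show that the age itself is distributed as a sum of three terms, and that this is easier to verify than it is to calculate the average.

Reference \cite{Kaul12} finds the average age of first come first served queues. For the bufferless server with blocking, reference \cite{Costa16} treats the M/M/1/1 case and reference \cite{Najm17} treats the M/G/1/1 case. The G/G/1/1 expression is due to Soysal and Ulukus \cite[Theorem~1]{Soysal19}; see also \cite{Soysal18}. Their proof reduces the average age to the first two moments of the time between successful arrivals, which is a randomly stopped sum. It obtains the first moment from Wald's equation, and the second by expanding the square into a double sum and evaluating the cross terms by conditioning.

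Another line of work studies the distribution of the age. Reference \cite{Inoue19} expresses its density through the distributions of the delay and the peak age, and reference \cite{Champati19} characterizes its tail in non-preemptive systems. Reference \cite{Kesidis20} is the closest to this paper. Working with a stationary version of the blocking system and with Palm calculus, it shows that the age is distributed as a service time plus an independent equilibrium cycle length, and it finds the Laplace transform and the mean with the help of renewal equations. Reference \cite{Cao26} gives recursions for the age distribution in slotted G/G/1/C queues. Preemption in service is easier, since every arrival restarts the server. Its average age is derived in \cite{Soysal19,Inoue19,Kesidis18}, and reference \cite{Talak19} obtains it from a short recursion by cutting the age curve at every arrival.

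In this paper, our goal is a simpler proof for blocking. We calculate the probability that the age passes through a level $x$ between two deliveries. After splitting this event according to the arrivals, blocked ones included, we recognize the result as a convolution, and the average age is read off as a sum of three means. The effective interarrival time is never squared, so there are no cross terms to evaluate. We also need no stationary version, transform or renewal equation. The only tools are Tonelli's theorem and the strong law of large numbers. The whole proof is in Section~\ref{sec:prf-blocking}.

The individual steps have precedents. Counting passages through a level is the idea of \cite{Inoue19}, and the separation of the service time from the rest of the age appears in \cite{Kesidis20}. Applying the strong law along independent subsequences is done in \cite{Champati19}. Our splitting is the last-exit decomposition of renewal theory; when the number of terms of a random sum is independent of the terms, a convolution form of its equilibrium distribution is given in \cite{Willmot05}. Our contribution is the short route that these steps form together. The exact expressions are not new, and the distribution of the age is already determined by the transforms in \cite{Kesidis20}.

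We add two results. First, the same argument covers preemption in service \cite[Theorem~6]{Soysal19}, whenever a service is completed with positive probability. Second, for positive finite means, we prove the upper bound in \cite[Corollary~3]{Soysal19} without log-concavity. That bound needs a new proof, because it is deduced from \cite[Theorem~4]{Soysal19}, to which we give a counterexample. We do not examine the other bounds in \cite{Soysal19}.

\section{System Model}

Updates arrive at a single server at times $A_0=0$ and $A_k=Y_1+\dots+Y_k$, $k\geq1$. The server is initially empty, and the $n$th update that enters service requires a time $S_n$. The sequences $(Y_k)$ and $(S_n)$ are non-negative, i.i.d. and independent of each other, with generic members $Y$ and $S$. We assume $0<E[Y]<\infty$ throughout, and write $\bar F_S(a)=\Pr(S>a)$.

An update is successful if it completes its service, at which point it is delivered. The effective interarrival time $G_n$ runs from the $n$th successful arrival to the next one. The age $\Delta(t)$ is $t$ minus the arrival time of the last update delivered by time $t$; its finite initial value plays no role. The average age is
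\begin{align}
\Delta=\lim_{t\to\infty}\frac1t\int_0^t\Delta(u)\,du,
\end{align}
where the value $+\infty$ is allowed. If a departure and an arrival coincide, the departure is processed first.\footnote{This matters only if ties have positive probability. Under the opposite rule, Theorems~\ref{thm:blocking} and~\ref{thm:preemption} hold with $\bar F_S(a)$ replaced by $\Pr(S\geq a)$ and the event $S\leq Y$ replaced by $S<Y$. The proofs are the same, with strict inequalities in the two definitions of $K$.}

\subsection{Blocking Discipline}

Here, an update that finds the server busy is lost. The first update is successful, and the next successful one arrives at
\begin{align}
G_1=A_K,\qquad K=\min\{k\geq1: A_k\geq S_1\}.
\end{align}
Thus $K>0$ always, and for $k\geq1$ we have $K>k$ exactly when $A_k<S_1$. At each successful arrival the system starts afresh with unused interarrival and service times. Hence the pairs $(S_n,G_n)$ are i.i.d., and $S_n\leq G_n$.

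\subsection{Preemption in Service Discipline}
\label{sec:model-preemption}

Here, each arrival replaces the update in service, if there is one. The update that arrives at $A_{k-1}$ is successful exactly when $S_k\leq Y_k$, and we assume that this has positive probability. Let $\tilde S_n$ be the service time of the $n$th successful update, which is distributed as $S$ given $S\leq Y$. Cutting the i.i.d. sequence $(S_k,Y_k)$ just before each success shows that the pairs $(\tilde S_n,G_n)$ are i.i.d., with $\tilde S_n\leq G_n$. For this discipline we put
\begin{align}
K=\min\{k\geq1:S_k\leq Y_k\}.
\end{align}
The time $G_1$ consists of the interarrival time that follows a success, and then those that follow an independent, possibly empty, run of failures. The time $A_K$ consists of the same two parts in the opposite order. Hence $G_1$ and $A_K$ have the same distribution.

\section{G/G/1/1 with Blocking}

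Besides the service time, two random variables make up the age. The first is the age $R$ of the arrival process in equilibrium, which has density and mean
\begin{align}
f_R(y)=\frac{\Pr(0\leq y<Y)}{E[Y]},\quad y\in\mathbb{R},\qquad\quad E[R]=\frac{E[Y^2]}{2E[Y]}.
\label{eqn:R}
\end{align}
The second is the \emph{lag} $L$, whose distribution is defined by
\begin{align}
E[\varphi(L)]=\frac1\kappa\sum_{k=0}^\infty E\big[\ind{K>k}\,\varphi(A_k)\big],\qquad \kappa=\sum_{k=0}^\infty\Pr(K>k),
\label{eqn:L}
\end{align}
for all measurable $\varphi\geq0$. We will check that $\kappa$ is finite. Informally, $L$ is the time by which a typical arrival trails the latest successful arrival, and it is zero if the arrival is itself successful.

\subsection{Age for General Interarrival and Service Times}

The following theorem is \cite[Theorem~1]{Soysal19}.

\begin{theorem}
\label{thm:blocking}
Suppose that a G/G/1/1 system operates under blocking, with $0<E[Y]<\infty$ and $E[S]<\infty$. With probability one, its average age exists in $[0,\infty]$ and equals
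\begin{align}
\Delta^b=\frac{E[Y^2]}{2E[Y]}+\frac{\sum_{k=1}^\infty E[A_k\bar F_S(A_k)]}{1+\sum_{k=1}^\infty E[\bar F_S(A_k)]}+E[S].
\label{eqn:blocking}
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:blocking} in Section~\ref{sec:prf-blocking}. The assumptions on the means serve only to keep the two denominators finite and non-zero. The three terms in (\ref{eqn:blocking}) are $E[R]$, $E[L]$ and $E[S]$, and the proof gives the corresponding statement in distribution as well.

\begin{corollary}
\label{cor:distribution}
Under the assumptions of Theorem~\ref{thm:blocking}, let $R$, $L$ and $S$ be independent, and fix $z\geq0$. With probability one, the long-run fraction of time during which $\Delta(t)\leq z$ is $\Pr(R+L+S\leq z)$.
\end{corollary}

For example, with Poisson arrivals of rate $\lambda$ we have $\sum_{k\geq1}\Pr(A_k\in da)=\lambda\,da$. Before normalization, the distribution of $L$ then consists of a unit mass at zero and the density $\lambda\bar F_S(a)$ on $a>0$. Therefore,
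\begin{align}
E[L]=\frac{\lambda E[S^2]}{2(1+\lambda E[S])},
\label{eqn:mg}
\end{align}
and (\ref{eqn:blocking}) becomes the M/G/1/1 expression of \cite{Najm17}.

\subsection{An Upper Bound for General Interarrival and Service Times}

Only the lag depends on both distributions, so a bound on the age amounts to a bound on $E[L]$. In our notation, \cite[Theorem~4]{Soysal19} asserts that $E[L]\leq E[S^2]/(2E[K]E[Y])$ when $Y$ is log-concave. Its proof passes from an inequality between Laplace transforms to a pointwise inequality, which is not valid, and the assertion can fail. Let $Y$ be uniform on $[0.9,1.1]$ and $S$ be uniform on $[1.1,1.3]$. Then $K=2$ with probability one, so $E[L]=1/2$, whereas the asserted bound is $E[S^2]/4\leq1.3^2/4<1/2$.

The weaker bound deduced from it in \cite[Corollary~3]{Soysal19} is nevertheless true, even without log-concavity.

\begin{theorem}
\label{thm:bound}
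Suppose that a G/G/1/1 system operates under blocking, with $0<E[Y]<\infty$ and $0<E[S]<\infty$. Then,
\begin{align}
\Delta^b\leq\frac{E[Y^2]}{2E[Y]}+\frac{E[S^2]}{2E[S]}+E[S].
\label{eqn:bound}
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:bound} in Section~\ref{sec:prf-bound}. By (\ref{eqn:mg}), if $E[S^2]<\infty$ and the arrivals are Poisson, the gap in (\ref{eqn:bound}) tends to zero as $\lambda\to\infty$.

\section{G/G/1/1 with Preemption in Service}

Under preemption, we keep the definitions (\ref{eqn:R}) and (\ref{eqn:L}), now with the $K$ of Section~\ref{sec:model-preemption}. The sums that define the lag become geometric, and we recover \cite[Theorem~6]{Soysal19}, stated here so as to allow ties.

\begin{theorem}
\label{thm:preemption}
Suppose that a G/G/1/1 system operates under preemption in service, with $0<E[Y]<\infty$ and $\Pr(S\leq Y)>0$. With probability one, its average age exists in $[0,\infty]$ and equals
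\begin{align}
\Delta^p=\frac{E[Y^2]}{2E[Y]}+\frac{E[Y\bar F_S(Y)]}{1-E[\bar F_S(Y)]}+E[S\mid S\leq Y].
\label{eqn:preemption}
\end{align}
\end{theorem}

We prove Theorem~\ref{thm:preemption} in Section~\ref{sec:prf-preemption}.

\section{Conclusions}

Under the assumptions of Theorems~\ref{thm:blocking} and~\ref{thm:preemption}, the long-run age in a G/G/1/1 system is distributed as the sum of three independent parts: the age of the arrival process, a lag, and the service time of a successful update. Checking this at the level of densities replaces the moment calculations behind both exact age expressions. For blocking with positive finite means, we also showed that the mean lag is at most $E[S^2]/(2E[S])$, whatever the shape of the interarrival distribution.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:blocking} and Corollary~\ref{cor:distribution}}
\label{sec:prf-blocking}

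The pair $(\ind{K>k},A_k)$ is a function of $S_1,Y_1,\dots,Y_k$. Therefore,
\begin{align}
(\ind{K>k},A_k),\quad Y_{k+1},\quad S_2\qquad\text{are independent.}
\label{eqn:indep}
\end{align}
In particular, taking means in $\sum_{k\geq0}\ind{K>k}\min(Y_{k+1},1)\leq A_{K-1}+1\leq S_1+1$ gives $\kappa\,E[\min(Y,1)]\leq E[S]+1$. So $\kappa<\infty$, and $L$ is well defined. Since $\Pr(K>k\mid A_k)=\bar F_S(A_k)$ for $k\geq1$, its mean is the middle term of (\ref{eqn:blocking}).

Between the $n$th delivery and the next, the age runs at unit speed through the interval $J_n=[S_n,\,G_n+S_{n+1})$. Let $h(x)=\Pr(x\in J_1)$. The variables $S_1$ and $S_2$ have the same distribution, and neither exceeds the right endpoint $A_K+S_2$ of $J_1$. Hence $h$ is unchanged if we replace the left endpoint $S_1$ by $S_2$. Cutting $[0,A_K)$ at the arrival times, and then using (\ref{eqn:indep}) with (\ref{eqn:R}) and (\ref{eqn:L}), we get
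\begin{align}
h(x)&=\Pr(0\leq x-S_2<A_K)\nonumber\\
&=\sum_{k=0}^\infty\Pr\big(K>k,\ 0\leq x-S_2-A_k<Y_{k+1}\big)\nonumber\\
&=E[Y]\sum_{k=0}^\infty E\big[\ind{K>k}\,f_R(x-S_2-A_k)\big]\nonumber\\
&=\kappa E[Y]\;E\big[f_R(x-S-L)\big],
\label{eqn:convolution}
\end{align}
where $R$, $L$ and $S$ are taken independent. The last factor is the density of $R+L+S$.

The stretch between the two deliveries has duration $\int_{J_n}dx$, and the area under the age curve over it is $\int_{J_n}x\,dx$. The $J_n$ are identically distributed, those with odd $n$ are independent, and so are those with even $n$. By the strong law for non-negative variables, the averages of the durations and of the areas converge with probability one to $\int h(x)\,dx=\kappa E[Y]\in(0,\infty)$ and to $\int xh(x)\,dx$. Thus, along the delivery times,
\begin{align}
\frac1t\int_0^t\Delta(u)\,du\ \longrightarrow\ \frac{\int xh(x)\,dx}{\int h(x)\,dx}=E[R]+E[L]+E[S].
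\label{eqn:limit}
\end{align}
The accumulated area is non-decreasing in $t$ and the ratio of consecutive delivery times tends to one, so the limit holds along all $t$. This is (\ref{eqn:blocking}). Replacing the area by $\int_{J_n}\ind{x\leq z}\,dx$ gives Corollary~\ref{cor:distribution}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bound}}
\label{sec:prf-bound}

We average a subadditivity inequality, a device known from the proofs of Lorden's inequality \cite{Lorden70,Carlsson86}. For $s\geq0$, let
\begin{align}
U(s)=1+\sum_{k=1}^\infty\Pr(A_k<s),\qquad V(s)=\sum_{k=1}^\infty E\big[A_k\ind{A_k<s}\big].
\end{align}
Both are finite, since $U(s)$ is the value of $\kappa$ for the constant service time $s$ and $V(s)\leq sU(s)$. We have $E[L]=E[V(S)]/E[U(S)]$, and integrating term by term gives $\int_0^sU(x)\,dx=sU(s)-V(s)$.

Next, $U(s)$ is the mean of $\min\{k\geq1:A_k\geq s\}$. The sequence $(A_k)$ has reached $x+y$ once it has reached $x$ and then advanced by a further $y$. Hence $U(x+y)\leq U(x)+U(y)$ for $x,y\geq0$.

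Let $0<s\leq t$. Take $X$ uniform on $[0,s)$, and write $t=X+Ns+X'$, with $N$ a non-negative integer and $X'\in[0,s)$. Then $X'$ is also uniform, so $sE[N]=t-s$. Taking means in $U(t)\leq U(X)+NU(s)+U(X')$ and multiplying by $s$, we obtain
\begin{align}
sU(t)+2V(s)\leq(s+t)U(s).
\label{eqn:subadd}
\end{align}
This also holds for $s=0$. The case $t=s$ shows that $2V(r)\leq rU(r)$ for every $r\geq0$, so $2sV(s)\leq s^2U(s)$ and $2sV(t)\leq stU(t)$. Adding these two inequalities to $t-s$ times (\ref{eqn:subadd}) gives
\begin{align}
2tV(s)+2sV(t)\leq t^2U(s)+s^2U(t).
\end{align}
This inequality is symmetric, so it holds for all $s,t\geq0$. Substituting two independent copies of $S$ and taking means yields $2E[S]E[V(S)]\leq E[S^2]E[U(S)]$. Thus $E[L]\leq E[S^2]/(2E[S])$, and (\ref{eqn:bound}) follows from Theorem~\ref{thm:blocking}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:preemption}}
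\label{sec:prf-preemption}

Let $q=E[\bar F_S(Y)]<1$. The event $K>k$ says that $S_j>Y_j$ for all $j\leq k$. It has probability $q^k$, and $E[\ind{K>k}Y_j]=q^{k-1}E[Y\bar F_S(Y)]$ for $1\leq j\leq k$. Hence $\kappa=1/(1-q)$ and
\begin{align}
E[L]=(1-q)\sum_{k=1}^\infty kq^{k-1}E[Y\bar F_S(Y)]=\frac{E[Y\bar F_S(Y)]}{1-q}.
\end{align}

Between deliveries, the age now runs through $J_n=[\tilde S_n,\,G_n+\tilde S_{n+1})$. As in Section~\ref{sec:prf-blocking}, we may replace $\tilde S_1$ by $\tilde S_2$ in $h(x)=\Pr(x\in J_1)$. By Section~\ref{sec:model-preemption}, $G_1$ is independent of $\tilde S_2$ and distributed as $A_K$. Therefore, $h(x)=\Pr(0\leq x-\tilde S<A_K)$, where $\tilde S$ is a copy of $\tilde S_2$ independent of all $(S_k,Y_k)$. Statement (\ref{eqn:indep}) holds with $\tilde S$ in place of $S_2$, so (\ref{eqn:convolution}) and (\ref{eqn:limit}) hold with $\tilde S$ in place of $S_2$ and $S$. Thus $\Delta^p=E[R]+E[L]+E[\tilde S]$, which is (\ref{eqn:preemption}). \hfill$\blacksquare$

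\end{document}
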